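# Dictionary-Sparse Recovery by Thresholding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart proved that iterative hard thresholding and hard thresholding pursuit, adapted to a tight frame, recover nearly analysis-sparse signals from few noisy measurements. We derive his theorems from two short estimates and the Pythagorean theorem. One estimate controls the gradient step, and the other controls the analysis coefficients that thresholding misses. The argument serves both algorithms, gives explicit constants, and works under a weaker hypothesis. For unit step size it needs $\delta^{\mathbf D}_{6s}<1/\sqrt3$, where the original thresholds are $1/2$ and about $0.348$.

*Key words and phrases:* analysis sparsity, tight frames, restricted isometry property, iterative hard thresholding, hard thresholding pursuit.

*AMS classification:* 42C15, 65F10, 94A12.

## 1 Introduction

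We wish to reconstruct a signal $\mathbf f\in\mathbb C^n$ from $\mathbf y=\mathbf A\mathbf f+\mathbf e\in\mathbb C^m$ when its coefficient vector $\mathbf D^*\mathbf f$ in a dictionary $\mathbf D\in\mathbb C^{n\times N}$ is nearly $s$-sparse, where $2s\le N$. The $\ell_1$-distance from $\mathbf D^*\mathbf f$ to the $s$-sparse vectors is written $\sigma_s(\mathbf D^*\mathbf f)_1$. Until Section 4 we assume that $\mathbf D\mathbf D^*=\mathbf I_n$, so that neither $\mathbf D$ nor $\mathbf D^*$ increases Euclidean norms.

For an index set $J$, let $V_J$ be the span of the columns of $\mathbf D$ indexed by $J$. The restricted isometry constant $\delta_t^{\mathbf D}$ of Candès, Eldar, Needell, and Randall [2] is the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2\qquad\text{for all }\mathbf v\in V_J,\ |J|\le t.\tag{D-RIP}$$

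The two algorithms studied by Foucart in [5] have a step size $\mu>0$ and start from $\mathbf f^0=\mathbf 0$, $S^0=\emptyset$. Both compute

$$\mathbf g^k=\mathbf f^k+\mu\mathbf A^*(\mathbf y-\mathbf A\mathbf f^k)$$

and select a set $S^{k+1}$ of $2s$ indices where $\mathbf D^*\mathbf g^k$ is largest in modulus. Iterative hard thresholding and hard thresholding pursuit then set, respectively,

$$\mathbf f^{k+1}=\mathbf D\big([\mathbf D^*\mathbf g^k]_{S^{k+1}}\big),\tag{IHT}$$

$$\mathbf f^{k+1}=\operatorname{argmin}\{\|\mathbf y-\mathbf A\mathbf v\|_2:\ \mathbf v\in V_{S^{k+1}}\}.\tag{HTP}$$

Here $\mathbf z_J$ agrees with $\mathbf z$ on $J$ and vanishes on the complement $\overline J$. The main theorem of [5] says that (HTP) matches the guarantee obtained in [2] for $\ell_1$-minimization. We prove it in the following explicit form.

**Theorem 1.** *Let $\mathbf D\mathbf D^*=\mathbf I_n$, let the entries of $\sqrt m\,\mathbf A$ be iid subgaussian variables with mean zero and variance one, and let*

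$$m\ge C\,s\ln(eN/s).$$

*With probability at least $1-2\exp(-cm)$, the following holds for all $\mathbf f\in\mathbb C^n$, $\mathbf e\in\mathbb C^m$, and $\mu\in[1/2,3/2]$. After finitely many iterations, (HTP) selects an index set for the second time. If $\mathbf f^{\rm HTP}$ is the resulting iterate or any later one, then*

$$\|\mathbf f-\mathbf f^{\rm HTP}\|_2\le 30\,\frac{\sigma_s(\mathbf D^*\mathbf f)_1}{\sqrt s}+30\,\|\mathbf e\|_2 .$$

*The constants $C,c>0$ depend only on the subgaussian moment.*

We quote only one result, the same standard fact about random matrices that [5] quotes (see [2]). For $\mathbf A$ as in Theorem 1, any fixed $\mathbf D$, any $1\le t\le N$, and any $\delta_*\in(0,1)$,

$$m\ge C'\,t\ln(eN/t)\quad\Longrightarrow\quad\mathbb P(\delta_t^{\mathbf D}\le\delta_*)\ge1-2\exp(-c'm),\tag{1}$$

where $C',c'>0$ depend only on $\delta_*$ and the subgaussian moment.

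The proof in [5] replaces $\mathbf f$ by a synthesis-sparse approximation $\widehat{\mathbf f}$ and compares the thresholded coefficients with $\mathbf D^*\widehat{\mathbf f}$. That vector need not be sparse. The comparison therefore goes through an expansion of squares into three terms, a cancellation in one of them, a three-way splitting of another, and the solution of a quadratic inequality. A similar expansion is used for one-bit measurements in [1]. The result for (HTP) is then deduced from a signal-level variant of the estimate for (IHT), at the price of a stronger hypothesis.

We never form $\mathbf D^*\widehat{\mathbf f}$, and none of these steps is needed. We ask instead how much of $\mathbf D^*\mathbf f$ lies outside the selected set $S$. The triangle inequality answers this question. The answer also bounds the distance from $\mathbf f$ to $V_S$, because

$$\operatorname{dist}(\mathbf f,V_S)\le\big\|\mathbf f-\mathbf D\big([\mathbf D^*\mathbf f]_S\big)\big\|_2\le\big\|[\mathbf D^*\mathbf f]_{\overline S}\big\|_2.\tag{2}$$

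For either algorithm, the rest of the error is orthogonal to this part and is the error of a gradient step.

The ingredients have clear precedents. For $\mathbf D=\mathbf I$, the comparison of index sets in Lemma 3, the orthogonal splitting of the error, and the threshold $1/\sqrt3$ come from Foucart's earlier paper [4]; see also [6, Theorem 6.18]. The projector form of (D-RIP) and the corresponding treatment of least squares in signal space appear in Giryes and Needell [7, Lemmas 2.2 and 3.3], whose algorithm requires near-best projections onto synthesis-sparse signals. Separating the gradient estimate from the thresholding estimate is also familiar, see e.g. [3]. Our contribution is the observation that (2) and inequality (5) below join these arguments for every tight frame, with no such projections and no loss in the threshold.

Section 2 contains the two lemmas and applies them to (IHT). Section 3 obtains Theorem 1 directly from the same lemmas, and Section 4 treats frames that are not tight.

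## 2 Iterative Hard Thresholding

We begin with notation and two lemmas common to both algorithms. Put $\mathbf x:=\mathbf D^*\mathbf f$, so that $\mathbf f=\mathbf D\mathbf x$. Sort the indices by nonincreasing $|x_j|$ and cut the list into blocks $T_0,T_1,\dots$ of length $s$, the last possibly shorter. Let $T:=T_0\cup T_1$. Every entry of $\mathbf x_{T_i}$ has modulus at most $\|\mathbf x_{T_{i-1}}\|_1/s$, which gives the usual tail bound

$$\|\mathbf x_{\overline T}\|_2\le\Sigma:=\sum_{i\ge2}\|\mathbf x_{T_i}\|_2\le\frac{\sigma_s(\mathbf x)_1}{\sqrt s}.\tag{3}$$

Write $\delta:=\delta_{6s}^{\mathbf D}$ and $\gamma:=|1-\mu|+\mu\delta$. In this section and the next, the deterministic hypothesis is

$$\rho:=\sqrt3\,\gamma<1.\tag{4}$$

It forces $\delta<1$, since $\mu\delta<1-|1-\mu|\le\mu$.

Let $\mathbf P_J$ be the orthogonal projector onto $V_J$. The vectors $\mathbf v$ and $\mathbf P_J\mathbf v$ have the same inner products with the columns of $\mathbf D$ indexed by $J$, so

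$$\|[\mathbf D^*\mathbf v]_J\|_2\le\|\mathbf P_J\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb C^n.\tag{5}$$

Finally, set

$$E_k:=\|\mathbf f-\mathbf f^k\|_2,\qquad \varepsilon_k:=\gamma(E_k+2\Sigma)+(1+\gamma)\|\mathbf e\|_2,\qquad R:=\frac{3(\Sigma+\|\mathbf e\|_2)}{1-\rho}.$$

Since $1+2\rho$ and $\sqrt3+\rho$ are less than $3$, these definitions give

$$\Sigma+\sqrt3\,\varepsilon_k\le\rho E_k+(1-\rho)R.\tag{6}$$

The first lemma bounds the error of a gradient step.

**Lemma 2.** *For either algorithm, every $k\ge0$, and every set $S$ with $|S|\le2s$,*

$$\|\mathbf P_{S\cup T}(\mathbf g^k-\mathbf f)\|_2\le\varepsilon_k.$$

*Proof.* With $J:=S\cup T$ and $\mathbf M:=\mathbf I-\mu\mathbf A^*\mathbf A$, we have

$$\mathbf g^k-\mathbf f=\mathbf M(\mathbf f^k-\mathbf D\mathbf x_T)-\sum_{i\ge2}\mathbf M\mathbf D\mathbf x_{T_i}+\mu\mathbf A^*\mathbf e.$$

Each vector $\mathbf v$ to which $\mathbf M$ is applied here lies in some $V_K$ with $K\supseteq J$ and $|K|\le6s$: take $K=J\cup S^k$ or $K=J\cup T_i$. By (D-RIP), $|\langle\mathbf M\mathbf u,\mathbf u\rangle|\le\gamma\|\mathbf u\|_2^2$ on $V_K$, so the Hermitian matrix $\mathbf P_K\mathbf M\mathbf P_K$ has norm at most $\gamma$. Hence $\|\mathbf P_J\mathbf M\mathbf v\|_2\le\gamma\|\mathbf v\|_2$. By (3), the norms of these vectors $\mathbf v$ add up to at most $(E_k+\Sigma)+\Sigma$. For the last term, we use

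$$\mu\|\mathbf P_J\mathbf A^*\|_{2\to2}=\mu\|\mathbf A\mathbf P_J\|_{2\to2}\le\mu(1+\delta)\le1+\gamma.\qquad\square$$

The second lemma bounds the coefficients that the selection misses.

**Lemma 3.** *For either algorithm and every $k\ge 0$, the set $S=S^{k+1}$ satisfies*

$$\|\mathbf x_{\overline S}\|_2\le\Sigma+\sqrt2\,\varepsilon_k.$$

*Proof.* Let $\mathbf p:=[\mathbf D^*(\mathbf g^k-\mathbf f)]_{S\cup T}$, so that $\|\mathbf p\|_2\le\varepsilon_k$ by (5) and Lemma 2. The vector $\mathbf x+\mathbf p$ agrees with $\mathbf D^*\mathbf g^k$ on $S\cup T$, so its norm on $S$ is at least its norm on $T$. Equivalently, $\|(\mathbf x+\mathbf p)_{\overline S}\|_2\le\|(\mathbf x+\mathbf p)_{\overline T}\|_2$. The triangle inequality now gives

$$\|\mathbf x_{\overline S}\|_2\le\|\mathbf x_{\overline T}\|_2+\|\mathbf p_{S\setminus T}\|_2+\|\mathbf p_{T\setminus S}\|_2\le\Sigma+\sqrt2\,\|\mathbf p\|_2.\qquad\square$$

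The guarantee for (IHT) follows by adding the two bounds in squares.

**Theorem 4.** *Let $\mathbf D\mathbf D^*=\mathbf I_n$ and assume (4). For all $\mathbf f$ and $\mathbf e$, the iterates of (IHT) satisfy*

$$\|\mathbf f-\mathbf f^k\|_2\le\rho^k\|\mathbf f\|_2+\frac{3}{1-\rho}\big(\Sigma+\|\mathbf e\|_2\big),\qquad k\ge0.\tag{7}$$

*Proof.* Let $S=S^{k+1}$. By (5) and the two lemmas,

$$\begin{aligned}E_{k+1}^2\le\|\mathbf x-[\mathbf D^*\mathbf g^k]_S\|_2^2&=\|\mathbf x_{\overline S}\|_2^2+\|[\mathbf D^*(\mathbf g^k-\mathbf f)]_S\|_2^2\\&\le(\Sigma+\sqrt2\,\varepsilon_k)^2+\varepsilon_k^2\le(\Sigma+\sqrt3\,\varepsilon_k)^2.\end{aligned}$$

Thus $E_{k+1}-R\le\rho(E_k-R)$ by (6), and we iterate from $E_0=\|\mathbf f\|_2$. $\square$

This contains [5, Theorem 4], which assumes $2\gamma<1$ and has rate $2\gamma$. The error there is measured from $\widehat{\mathbf f}=\mathbf D\mathbf x_T$, which changes it by at most $\Sigma$.

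**Corollary 5.** *In the setting of Theorem 4, every cluster point $\mathbf f^\flat$ of $(\mathbf f^k)$ satisfies $\|\mathbf f-\mathbf f^\flat\|_2\le R$. If $\|\mathbf e\|_2\le\eta$ and $\rho^k\|\mathbf y\|_2\le\eta$, then $\|\mathbf f-\mathbf f^k\|_2\le(6\Sigma+7\eta)/(1-\rho)$.*

*Proof.* The first claim is the limit of (7). For the second, (D-RIP) gives

$$\sqrt{1-\delta}\,\|\mathbf D\mathbf x_T\|_2\le\|\mathbf A\mathbf D\mathbf x_T\|_2\le\|\mathbf y\|_2+\eta+\sqrt{1+\delta}\,\Sigma.$$

As $\delta<1$, we have $\delta\le\gamma<1/\sqrt3$, and so $\|\mathbf f\|_2\le2\|\mathbf y\|_2+2\eta+3\Sigma$. Insert this in (7). $\square$

**Remark.** The $\ell_p$ bounds of [5] follow as well. For $k\ge1$, the proof of Theorem 4 shows that $\mathbf x^k:=[\mathbf D^*\mathbf g^{k-1}]_{S^k}$ satisfies $\|\mathbf x-\mathbf x^k\|_2\le\rho^k\|\mathbf f\|_2+R$. Apply Hölder's inequality on $S^k\cup T$. Outside this set, the moduli $|x_j|$ are at most $\sigma_s(\mathbf x)_1/s$ and sum to at most $\sigma_s(\mathbf x)_1$. Hence

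$$\|\mathbf x-\mathbf x^k\|_p\le(4s)^{1/p-1/2}\big(\rho^k\|\mathbf f\|_2+R\big)+\frac{\sigma_s(\mathbf x)_1}{s^{1-1/p}},\qquad1\le p\le2.$$

## 3 Hard Thresholding Pursuit

The least-squares step needs no new estimate. Its output is the projection of its own gradient step, so Lemma 2 applies again, with $k+1$ in place of $k$.

**Theorem 6.** *Let $\mathbf D\mathbf D^*=\mathbf I_n$ and assume (4). For all $\mathbf f$ and $\mathbf e$, the iterates of (HTP) satisfy*

$$(E_{k+1}-R)_+\le\rho\,(E_k-R)_+,\qquad k\ge0,\tag{8}$$

*where $a_+:=\max\{a,0\}$. In particular, they satisfy (7).*

*Proof.* Let $S=S^{k+1}$. The normal equations $\mathbf P_S\mathbf A^*(\mathbf y-\mathbf A\mathbf f^{k+1})=\mathbf 0$ say that $\mathbf f^{k+1}=\mathbf P_S\mathbf g^{k+1}$. By the Pythagorean theorem, (2), and the two lemmas,

$$\begin{aligned}E_{k+1}^2&=\operatorname{dist}(\mathbf f,V_S)^2+\|\mathbf P_S(\mathbf g^{k+1}-\mathbf f)\|_2^2\\&\le(\Sigma+\sqrt2\,\varepsilon_k)^2+\varepsilon_{k+1}^2\le\big(\Sigma+\sqrt3\max\{\varepsilon_k,\varepsilon_{k+1}\}\big)^2.\end{aligned}$$

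Hence (6) gives $E_{k+1}-R\le\rho\max\{E_k-R,\ E_{k+1}-R\}$. If $E_{k+1}>R$, the maximum must be $E_k-R$, because $\rho<1$. This proves (8). $\square$

This contains [5, Theorem 6], where the rate, assumed to be less than one, is $2\gamma\sqrt{(1+\delta)/(1-\delta)}\ge\rho$.

**Corollary 7.** *In the setting of Theorem 6, there are indices $1\le k<\ell\le\binom N{2s}+1$ with $S^k=S^\ell$. Whenever $S^k=S^\ell$ with $k<\ell$,*

$$\|\mathbf f-\mathbf f^j\|_2\le\frac3{1-\rho}\left(\frac{\sigma_s(\mathbf D^*\mathbf f)_1}{\sqrt s}+\|\mathbf e\|_2\right)\qquad\text{for all }j\ge k.$$

*Proof.* A repetition occurs by the pigeonhole principle. Since $\delta<1$, the matrix $\mathbf A$ is injective on $V_{S^k}$, so $S^k=S^\ell$ implies $\mathbf f^k=\mathbf f^\ell$. Then (8) gives $(E_k-R)_+\le\rho^{\ell-k}(E_k-R)_+$, whence $E_k\le R$. By (8) again, $E_j\le R$ for all $j\ge k$, and (3) bounds $R$. $\square$

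The corollary covers both outputs considered in [5], namely the iterate at which $S^{k+1}=S^k$ and any member of an eventual cycle.

*Proof of Theorem 1.* Apply (1) with $t=\min\{6s,N\}$ and $\delta_*=1/100$, noting that $t\ln(eN/t)\le6s\ln(eN/s)$. On the resulting event, every $\mu\in[1/2,3/2]$ gives $\rho\le0.515\sqrt3<0.9$. Corollary 7 then applies with $3/(1-\rho)\le30$. $\square$

## 4 Loose frame dictionaries

Now let $\mathbf D$ be any matrix of rank $n$, and put $\mathbf W:=(\mathbf D\mathbf D^*)^{-1/2}$ and $\mathbf D^\dagger:=\mathbf D^*\mathbf W^2$. Following [5], we measure with $\mathbf A=\mathbf G\mathbf W$ and reduce to the tight frame $\mathbf W\mathbf D$. In both algorithms, $\mathbf D^*\mathbf g^k$ is replaced by $\mathbf D^\dagger\mathbf g^k$, where now

$$\mathbf g^k=\mathbf f^k+\mu\,\mathbf D\mathbf D^*\mathbf A^*(\mathbf y-\mathbf A\mathbf f^k).\tag{9}$$

**Theorem 8.** *Let $\mathbf G$ satisfy the assumptions made on the random matrix in Theorem 1, and let $\mathbf A=\mathbf G\mathbf W$. With probability at least $1-2\exp(-cm)$, for all $\mathbf f$, $\mathbf e$, and $\mu\in[1/2,3/2]$, every cluster point $\mathbf f^\flat$ of either modified algorithm satisfies*

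$$\|\mathbf f-\mathbf f^\flat\|_2\le30\,\|\mathbf D\|_{2\to2}\left(\frac{\sigma_s(\mathbf D^\dagger\mathbf f)_1}{\sqrt s}+\|\mathbf e\|_2\right).$$

*Proof.* We have $\mathbf y=\mathbf G(\mathbf W\mathbf f)+\mathbf e$, $\ \mathbf D^\dagger=(\mathbf W\mathbf D)^*\mathbf W$, and

$$\mathbf W\mathbf g^k=\mathbf W\mathbf f^k+\mu\mathbf G^*(\mathbf y-\mathbf G\mathbf W\mathbf f^k).$$

So $(\mathbf W\mathbf f^k)$ is the sequence generated by (IHT) or (HTP) for the tight frame $\mathbf W\mathbf D$, the matrix $\mathbf G$, and the signal $\mathbf W\mathbf f$. As in the proof of Theorem 1, $\rho<0.9$ with the stated probability. Pass to the limit in (7), and use (3) and $\|\mathbf W^{-1}\|_{2\to2}=\|\mathbf D\|_{2\to2}$. $\square$

**Remark.** The factor $\mathbf D\mathbf D^*$ in (9) is missing from the algorithms displayed in [5, Section 4], although the transformed iteration analyzed there is the one above. The factor cannot be omitted in general.

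To see this, take $\mathbf D=\lambda[\mathbf I_n\,|\,\mathbf 0]$, $n\ge17$, $m\ge4$, $s=2$, a real Gaussian $\mathbf G$, $\mathbf e=\mathbf 0$, and $\mathbf W\mathbf f=(1,\tau,0,\dots,0)$. Without the factor, the transformed pursuit has step size $\mu/\lambda^2$, while $S^1$ and $\mathbf W\mathbf f^1$ do not depend on $\lambda$. For $\tau=0$ there are almost surely no ties, and symmetry gives $\mathbb P(2\in S^1)\le4/(n-1)\le1/4$. Hence $\mathbb P(2\notin S^1)\ge2/3$ for some small $\tau\ne0$. For each fixed set of four indices avoiding $2$, the least-squares coefficients are almost surely nonzero, since the second column of $\mathbf G$ is independent of the others. For large $\lambda$ we therefore have $2\notin S^1=S^2$ with probability at least $1/2$. The pursuit then stalls away from $\mathbf f$, even though $\sigma_s(\mathbf D^\dagger\mathbf f)_1=0$.
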